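\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Noise}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\title{Recovering the True Segmentation From Noisy Labels:\\ Characterization of the Lipschitz Shapes That Are Identifiable Under Unknown Isotropic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under label noise, the optimal solutions to Accuracy and to Dice with soft labels are thresholds of the marginal function, and they can be strongly biased. We ask whether the true shape can be recovered at all. The labels arise from a shape in $\R^n$, $n\ge2$, by random displacements and omissions whose law is rotation invariant and the same at every site, but otherwise unknown. The shapes are Lipschitz sets or voxel masks, with any number of components and cavities. We prove that: (i) under Gaussian displacements, no threshold gives the true shape unless it is a ball, (ii) the marginal function on $\R^n$ nevertheless determines both the shape and the noise law, unless the shape is a disjoint union of translates of one rotation invariant set, and every such union is ambiguous for some noise, and (iii) outside this exceptional family, the true shape and noise law form the unique optimal solution to a loss that uses only noisy labels.
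\end{abstract}

\section{Introduction}
The purpose of medical image segmentation is to find an anatomical structure. What a learning method sees, however, is a collection of outlines drawn by people who disagree about where the structure ends and who sometimes miss it. With unlimited data, training with cross-entropy yields the marginal function $m$, the probability that an annotator marks each site. A segmentation is then usually obtained by thresholding $m$.

Nordstr\"om, Hult, S\"oderberg and L\"ofman~\cite{source} characterized the segmentations that are optimal for Accuracy and Dice with respect to $m$. They showed that the volume of these segmentations can be far from the expected volume of the label, and that the two metrics have the same solutions once the volume is prescribed. Later work showed that shape is affected too. Under Gaussian deformations of mean zero, corners are rounded and thin parts disappear~\cite{marginal}.

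These results leave a basic question open. Is the bias caused by the metrics, or has the noise destroyed the information needed to find the true structure? When the noise law is known, this is a deconvolution problem. In practice it is not known, and there are no clean labels from which to estimate it. A sharp shape outlined carelessly might then have the same marginal function as a rounded shape outlined carefully, and no loss or metric based on $m$ could tell them apart.

We answer the question for displacement noise that has no preferred direction and has the same law at all sites. No assumption is made on its size, its tails or its spatial dependence.

\paragraph{Contributions:}
For this noise model on $\R^n$, $n\ge2$, we find all pairs of Lipschitz sets or voxel masks that can have the same marginal function (Theorem~\ref{thm:main}). Each shape in such a pair consists of identical copies of one rotation invariant set. Every other shape in the class is determined by $m$, together with the noise law. In particular its volume is determined, even when annotators miss the structure at an unknown rate. We also show that: (i) under Gaussian noise, thresholding fails for every shape other than a ball, (ii) identifiability survives an unknown linear anisotropy if the noise is unbounded or the outer boundary is not $C^2$, linear images of the exceptional shapes being excluded, and (iii) a loss that fits shape and noise jointly is uniformly consistent over compact classes of non-exceptional shapes, provided that a fixed amount of the noise mass stays in a fixed ball.

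\section{Related work}
The volume bias of soft-Dice was analyzed in~\cite{bertels}, and the optimal solutions to Accuracy, Dice and soft-Dice were characterized in~\cite{source,softdice}. Random deformations were used as a model of annotation errors in the experiments of~\cite{vorontsov}. The Gaussian version was formalized in~\cite{marginal}, where $m$ is shown to be a Gaussian blur of the true segmentation. Our noise model extends that one, except that we do not crop the labels to the image. Methods that aim at the true segmentation have relied on confusion matrices for the annotators~\cite{staple,zhang}, or on a Markov model of the boundary together with some clean data~\cite{yao}. Passing a prediction through a noise model before comparing it with the label is known as forward correction~\cite{patrini}.

A second body of work concerns deconvolution with an unknown noise law. Delaigle and Hall~\cite{delaigle} treat symmetric noise under an indecomposability assumption on the signal. The closest general results are those of Gassiat, Le Corff and Leh\'ericy~\cite{gassiat}, applied to support recovery in~\cite{capitao}. They allow very general signals, but the coordinates of the noise must split into two independent blocks. A nondegenerate rotation invariant law does so only if it is Gaussian. Thus the Gaussian case with unknown variance is not new, while the other isotropic laws lie outside that theory. In image analysis it is known that ratios of Fourier transforms give invariants to circularly symmetric blur~\cite{flusser}, which is the idea behind our Lemma~\ref{lem:pair}. We are not aware of an earlier determination of the shapes that these invariants separate.

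Our proof draws on geometric analysis. Uniqueness is easy if both shapes have the Pompeiu property~\cite{bst}. Not every shape has it, and counterexamples to the conjecture that the ball is the only smooth contractible exception have recently been given, see~\cite{guo,hovsepyan}. Rigidity results for domains that fail the property at infinitely many frequencies~\cite{berenstein,by} offer a route in the case of a single domain without cavities. We do not use them. We instead adapt an idea of Magnanini and Sakaguchi~\cite{matzoh}, who obtain an equation for the principal curvatures from the asymptotics of solutions to $\Delta u=\tau^2u$ and then apply Aleksandrov's theorem. The smoothness needed for this comes from free boundary theory, as in the work of Williams~\cite{williams}.

\section{Preliminaries}
Throughout, $n\ge2$. A segmentation is the indicator function $I_K$ of a bounded measurable set $K\subset\R^n$, and functions that agree almost everywhere are identified. The \emph{exterior} of a compact set is the unbounded component of its complement. The boundary of the exterior is the \emph{outer boundary}, and the bounded components of the complement are the \emph{cavities}. By \emph{rotation invariant} we mean invariant under all orthogonal maps.

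A point $x\in\partial K$ is a \emph{Lipschitz point} if, near $x$ and in suitable orthonormal coordinates, $K$ is the region on and below the graph of a Lipschitz function. A \emph{Lipschitz set} is a nonempty compact set all of whose boundary points are Lipschitz points. A \emph{voxel mask} is the image, under an invertible affine map, of a nonempty finite union of cubes $z+[0,1]^n$ with $z\in\mathbb{Z}^n$.

\begin{definition}
A segmentation $I_K$ is \emph{regular} if $K$ is a Lipschitz set or a voxel mask. It is \emph{exceptional} if $K$ is a union of pairwise disjoint translates $x_1+A,\dots,x_k+A$ of one rotation invariant Lipschitz set $A$.
\end{definition}

Such a set $A$ consists of finitely many concentric shells, the innermost of which may be a ball. A voxel mask is never exceptional.

Let $\Noise$ be the set of rotation invariant positive Borel measures on $\R^n$ with total mass at most one.

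\begin{definition}\label{def:noise}
Let $l\ne0$ be a segmentation and let $\mu\in\Noise$ be nonzero. A \emph{noisy label} of $l$ with \emph{noise law} $\mu$ is a random function
\begin{align}
L(x)=Z(x)\,l(x+X(x)),\quad x\in\R^n,
\end{align}
where $(Z,X)$ is a jointly measurable random field with values in $\{0,1\}\times\R^n$ such that $\mathbb{P}(Z(x)=1,\,X(x)\in\cdot\,)=\mu$ for every $x$.
\end{definition}

Here $X$ is a displacement and $Z=0$ is an omission. The dependence between sites is arbitrary. The definition covers the Gaussian fields of~\cite{marginal}, mixtures of annotators with different skill, heavy tails, and annotators who miss the structure altogether. The marginal function is
\begin{align}
m(x)\doteq\mathbb{E}[L(x)]=(l*\mu)(x).
\end{align}

On $\R^n$ we take Accuracy to be $-\mathbb{E}\lVert s-L\rVert_1=\int s(2m-1)-\lVert m\rVert_1$, which on the unit cube differs from the definition in~\cite{source} by a constant. As there, Dice is $2\int sm/(\lVert s\rVert_1+\lVert m\rVert_1)$. An optimal solution to either metric, with or without a volume constraint, maximizes $\int sm$ among the segmentations of its own volume. Hence it is a \emph{threshold} of $m$, meaning that $I_{\{m>t\}}\le s\le I_{\{m\ge t\}}$ for some $t$, see~\cite[Lemma~1]{source}.

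\section{Main results}
Theorem~\ref{thm:threshold} shows that the bias cannot be removed by a better threshold or by prescribing the correct volume.

\begin{theorem}\label{thm:threshold}
Let $l\neq0$ be a segmentation and let $\mu$ be a positive multiple of a nondegenerate, centered, isotropic Gaussian law. If $l$ is a threshold of $l*\mu$, then $l$ is the indicator of a ball. In particular, no other true segmentation is optimal for Accuracy or Dice, with or without a volume constraint.
\end{theorem}

All proofs are in the Supplementary Document. This one is a moving plane argument. It is a version of known rigidity results for nonlocal curvature~\cite{cfmn,bucur} and is included for comparison with what follows.

We now study the information in the whole marginal function. For a bounded function $h$ of compact support, let
\begin{align}
\Lap h(\zeta)\doteq\int e^{\zeta\cdot x}h(x)\,dx,\quad\zeta\in\C^n,\qquad d_h(x)\doteq\operatorname{dist}(x,\supp h),
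\end{align}
where the dot product is bilinear and $\supp$ is the essential support. Let $\rho\not\equiv0$ be an even meromorphic function on $\C$ without real poles. Two bounded functions $F,H$ of compact support form a \emph{$\rho$-pair} $(F,H)$ if
\begin{align}\label{eq:pair}
\Lap H(\eta)=\rho(|\eta|)\,\Lap F(\eta),\quad\eta\in\R^n.
\end{align}
For fixed $\rho$, the pairs form a vector space that is invariant under rigid motions. The first lemma eliminates the unknown noise laws.

\begin{lemma}\label{lem:pair}
Let $l,l'$ be nonzero segmentations and let $\mu,\mu'\in\Noise$ with $\mu\ne0$. If $l*\mu=l'*\mu'$, then $(l,l')$ is a $\rho$-pair for some $\rho$.
\end{lemma}

The second says that, seen from outside, the supports in a pair are parallel.

\begin{lemma}\label{lem:distance}
Let $(F,H)$ be a nonzero $\rho$-pair, let $W$ be the exterior of $\supp F\cup\supp H$, and put $\delta\doteq-\limsup_{\tau\to\infty}\tau^{-1}\log|\rho(\tau)|$. Assume that $F\ge0$ or that this upper limit is a finite limit. Then $\delta$ is finite and
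\begin{align}\label{eq:distance}
d_H=d_F+\delta\quad\text{on }\overline W.
\end{align}
If $\delta\ge0$, then $W$ is also the exterior of $\supp F$.
\end{lemma}

Theorem~\ref{thm:main} is our main result. It lists all pairs of regular shapes that isotropic noise can confuse.

\begin{theorem}\label{thm:main}
Let $l=I_K$ and $l'=I_{K'}$ be distinct regular segmentations. There exist nonzero $\mu,\mu'\in\Noise$ with $l*\mu=l'*\mu'$ if and only if there are points $x_1,\dots,x_k$ and rotation invariant Lipschitz sets $A,A'$ such that
\begin{align}\label{eq:classification}
K=\bigcup_{j=1}^k(x_j+A),\qquad K'=\bigcup_{j=1}^k(x_j+A'),
\end{align}
where both unions are disjoint.
\end{theorem}

The proof runs as follows. From $l$ and $l'$ we form a pair with $\delta>0$. Then $\rho$ decays exponentially, so it must have a complex pole. At the pole, the outer boundary solves a free boundary problem and is therefore smooth. The leading term of $\rho(\tau)$ as $\tau\to\infty$ shows that $\prod_i(1-\delta\kappa_i)$ is constant on each outer component, where the $\kappa_i$ are the principal curvatures. Each such component is thus a sphere, and the next term of $\rho$ determines its radius. Finally, we subtract rotated and translated copies of the pair. Any inner structure that violates~\eqref{eq:classification} would then produce a sphere of the same radius strictly inside one of these spheres.

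\begin{corollary}\label{cor:identifiable}
Let $l,l'$ be regular, let $\mu,\mu'\in\Noise$ with $\mu\neq0$, and suppose that $l*\mu=l'*\mu'$. Then $l=l'$ and $\mu=\mu'$ in each of the following cases.
\begin{enumerate}[(a)]
\item $l$ is not exceptional.
\item Neither shape has cavities, and $\mu,\mu'$ are probability measures.
\end{enumerate}
Conversely, for every exceptional $l$ there are a regular $l'\ne l$ and probability measures $\mu,\mu'\in\Noise$ with $l*\mu=l'*\mu'$.
\end{corollary}

Annotation errors may be larger across slices than within them. Theorem~\ref{thm:elliptical} allows an unknown anisotropy of this kind. Call a measure \emph{elliptical} if it is the image of a nonzero element of $\Noise$ under an invertible linear map.

\begin{theorem}\label{thm:elliptical}
Let $l$ be regular and not the image of an exceptional segmentation under an invertible linear map. Let $\mu$ be elliptical. Assume that $\mu$ has unbounded support, or that the outer boundary of $l$ is not a $C^2$ hypersurface, as is the case for every voxel mask. If $l*\mu=l'*\mu'$ with $l'$ regular and $\mu'$ elliptical, then $l=l'$ and $\mu=\mu'$.
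\end{theorem}

The proof shows that two different anisotropies would force the noise to be bounded and the outer boundary to be $C^2$. A change of coordinates then reduces the claim to Corollary~\ref{cor:identifiable}.

Theorem~\ref{thm:loss} returns to optimal solutions. For a segmentation $s$ and a candidate noise law $\sigma\in\Noise$, consider the forward corrected squared loss
\begin{align}
\mathrm{Q}_L(s,\sigma)\doteq\lVert s*\sigma-L\rVert_2^2.
\end{align}
It is evaluated on one noisy label at a time and does not involve $\mu$.

\begin{theorem}\label{thm:loss}
Let $l$ be regular and not exceptional, and let $L$ be a noisy label of $l$ with noise law $\mu$.
\begin{enumerate}[(a)]
\item The unique minimizer of $\mathbb{E}[\mathrm{Q}_L(s,\sigma)]$ over regular $s$ and $\sigma\in\Noise$ is $(l,\mu)$.
\item Let $\mathcal K$ be an $L^1$-compact set of regular, non-exceptional segmentations and let $\epsilon,r,p>0$. There is a constant $C=C(\mathcal K,\epsilon,r,p)$ with the following property. Suppose that $l\in\mathcal K$ and $\mu(\{|x|\le r\})\ge p$, and let $L_1,\dots,L_N$ be independent copies of $L$. Then $\sum_i\mathrm{Q}_{L_i}$ attains its minimum over $\mathcal K\times\Noise$, and with probability at least $1-C/N$ every minimizer $(s,\sigma)$ satisfies $\lVert s-l\rVert_1<\epsilon$.
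\end{enumerate}
\end{theorem}

Both parts follow from Corollary~\ref{cor:identifiable}, the second by compactness. If $\mathcal K$ is the set of masks on a finite grid and $\epsilon$ is the volume of a voxel, then (b) gives exact recovery.

\section{Examples}
\paragraph{A structure that Accuracy erases.}
Let $l$ be a rectangle of width $w$, and let the displacements be Gaussian with standard deviation $a>w\sqrt{2/\pi}$ in each coordinate. Then $m\le w/(a\sqrt{2\pi})<1/2$, so the optimal solution to Accuracy is empty. By Theorem~\ref{thm:loss}, the optimal solution to $\mathrm{Q}_L$ is the rectangle for every $a$.

\paragraph{The assumptions on the noise.}
Rotation invariance cannot be weakened to symmetry under $x\mapsto-x$. If $K$ and $K'$ are any two origin symmetric sets of volume one, the identity $I_K*I_{K'}=I_{K'}*I_K$ lets each serve as the noise law for the other. Nor can the law be allowed to vary freely with the site. If $K\subset K'$, displace each site of $K'\setminus K$ in a uniformly random direction by more than the diameter of $K'$, and leave the other sites fixed. This turns $I_{K'}$ into $I_K$.

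\paragraph{A known grid.}
If the shape and all its competitors lie on one known grid, say the unit grid, there is a short argument that also reduces recovery to linear equations. The true mask solves
\begin{align}
s*(m\circ O)=(s\circ O)*m\quad\text{for all orthogonal }O.
\end{align}
Let $s$ be any compactly supported real solution that is constant on voxels. As in Lemma~\ref{lem:pair}, the ratio $\hat s/\hat l$ of Fourier transforms is rotation invariant. It is also $2\pi\mathbb{Z}^n$-periodic, so it is invariant under every translation of length $2\pi$ and hence constant. Thus $s$ is a multiple of $l$. This argument uses the periodicity and says nothing about shapes off the grid.

\section{Conclusion}
Under homogeneous isotropic noise, the marginal function determines every regular shape outside an explicit family of spherical exceptions. For these shapes, the bias of the optimal solutions to Accuracy and Dice comes from thresholding, and it can be removed in principle without clean labels or knowledge of the noise law.

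\paragraph{Broader impacts:}
By Theorem~\ref{thm:threshold}, the true shape can score lower than a distorted one when it is evaluated against noisy labels. A benchmark may therefore penalize a method for correcting the bias. On the other hand, a correction based on the wrong noise model may create detail that is not there, and it would need independent validation before clinical use.

\paragraph{Limitations:}
The marginal function is assumed known on all of $\R^n$, so the labels must not be cropped. Systematic over- or under-segmentation is outside the model, and uniqueness is proved only among regular shapes. Theorem~\ref{thm:elliptical} leaves open the case of a $C^2$ outer boundary with bounded noise of unknown anisotropy. The constant in Theorem~\ref{thm:loss} is not explicit and may be very large, since deconvolution is ill-posed. We give no efficient algorithm for minimizing the loss and report no experiments.

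\clearpage
\appendix
\begin{center}\Large Supplementary Document\end{center}

\section{Proofs}

\subsection{Generalities}
We write $B(x,r)$ for an open ball. Principal curvatures are signed so that those of a sphere with the outward normal are positive. For $\tau>0$, let $G_\tau$ be the integrable fundamental solution of $\tau^2-\Delta$. The kernels $\tau^2G_\tau$ are dilates of one radial probability density, and they concentrate at the origin as $\tau\to\infty$. Moreover,
\begin{align}\label{eq:G}
G_\tau(x)=c_n\tau^{n-2}\int_1^\infty e^{-\tau|x|t}(t^2-1)^{\frac{n-3}{2}}dt
\sim\frac1{2\tau}\Big(\frac{\tau}{2\pi|x|}\Big)^{\frac{n-1}{2}}e^{-\tau|x|}
\end{align}
with $c_n>0$, where the asymptotic formula holds as $\tau|x|\to\infty$. We use the following known results.

\begin{enumerate}[(F1)]
\item \emph{Division.} Let $h$ be bounded with compact support and let $z\in\C\setminus\{0\}$. If $\Lap h$ vanishes on $\{\zeta\cdot\zeta=z\}$, then $(\Delta-z)u=h$ has a compactly supported solution. Indeed, $\zeta\cdot\zeta-z$ has nonzero gradient on its zero set, so $\Lap h/(\zeta\cdot\zeta-z)$ is entire and \cite[Theorem~7.3.2]{hormander} applies. By elliptic regularity, $u$ lies in $W^{2,q}$ for all $q<\infty$ and hence in $C^{1,\alpha}$ for $\alpha<1$. It is analytic off $\supp h$, so it vanishes on the exterior of $\supp h$.

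\item \emph{Free boundary regularity.} Let $x$ be a Lipschitz point of a set $D$ and let $0<\alpha<1$. Suppose that near $x$ a real function $v$, lying in $W^{2,q}$ for all $q<\infty$, vanishes off $D$ and satisfies $\Delta v=\psi I_D$, where $\psi\in C^{1,\alpha}$ and $\psi(x)\ne0$. Then $\partial D$ is of class $C^2$ near $x$~\cite{caffarelli,kn,williams}. See \cite[Theorem~1.4 and Section~1.3]{salo} for this form. We apply it to complex functions $u$ with $(\Delta-z)u=I_D$ near $x$ and $u=0$ off $D$, by taking $v=\operatorname{Re}u$ and $\psi=1+\operatorname{Re}(zu)$.

\item \emph{Aleksandrov's theorem.} Let $\delta>0$. A compact, connected, embedded $C^2$ hypersurface without boundary, on which all the numbers $1-\delta\kappa_i$ are positive and their product is constant, is a sphere~\cite{aleksandrov}. See also~\cite{matzoh}.

\item \emph{Complex analysis.} An entire quotient of two entire functions of exponential type has exponential type. An entire function of exponential type that decays exponentially in both real directions is zero. A nonconstant entire function of order less than one has a zero. If $\psi$ is locally bounded with polynomial growth and $\int_0^\infty e^{-\tau t}\psi(t)\,dt=O(e^{-r\tau})$ as $\tau\to\infty$, then $\psi=0$ a.e.\ on $(0,r)$.
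\end{enumerate}

We record three consequences and elementary observations.

\begin{enumerate}[(P1)]
\item \emph{Pairs.} Write $\rho(\tau)=b(\tau^2)/a(\tau^2)$ with $a,b$ entire and without common zeros. For a $\rho$-pair, analytic continuation gives $a(\zeta\cdot\zeta)\Lap H=b(\zeta\cdot\zeta)\Lap F$ on $\C^n$. Hence, if $\tau_0$ is a pole of $\rho$, then $\Lap F$ vanishes on $\{\zeta\cdot\zeta=\tau_0^2\}$. Also, (F1) applied to $H-\rho(\tau)F$ gives
\begin{align}\label{eq:potential}
G_\tau*H=\rho(\tau)\,G_\tau*F\quad\text{on }\overline W,\qquad\tau>0,
\end{align}
where $W$ is the exterior of $\supp F\cup\supp H$. Note also that $F=0$ if and only if $H=0$.

\item \emph{Smoothness.} If $I_K$ is regular and $\Lap I_K$ vanishes on $\{\zeta\cdot\zeta=z\}$ for some $z\ne0$, then $K$ is a Lipschitz set with $C^2$ outer boundary. Indeed, by (F1) and (F2), the outer boundary is $C^2$ near each of its Lipschitz points. A voxel mask violates this at a vertex that maximizes the sum of the grid coordinates, since such a vertex lies on the outer boundary and belongs to only one voxel of the mask.

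\item \emph{Step functions.} A \emph{step function} is a finite integer combination of regular segmentations. Let $H$ be a step function and $Y$ an embedded $C^1$ hypersurface. Then there is a dense set of points of $Y$ near which $H$ is constant on each side of $Y$. To see this, let $I_K$ be regular and let $Y_0\subset Y$ be nonempty and relatively open. If $Y_0\not\subset\partial K$, then $Y_0$ has a point with a neighborhood that misses $\partial K$. Otherwise $Y_0$ contains a Lipschitz point of $K$, since the other boundary points form a set of $(n-1)$-dimensional measure zero. By invariance of domain, $\partial K$ and $Y_0$ coincide near that point. In both cases we can shrink $Y_0$ so that $\partial K\subset Y$ near each of its points. Now repeat this for each of the finitely many sets involved in $H$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
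The function $m=l*\mu$ is positive and analytic, and it tends to zero at infinity. Its level sets are therefore null, and $l=I_D$ with $D=\{m>t\}$ bounded and $t>0$. Fix a unit vector $e$. Put $E_b=\{x\cdot e>b\}$ and let $x^b$ be the reflection of $x$ in $\partial E_b$. Call $b$ \emph{admissible} if $l(x^b)\ge l(x)$ for a.e.\ $x\in E_b$. The admissible values form a closed set that contains all large $b$ and no very negative $b$. Let $b_0$ be the least number such that every $b\ge b_0$ is admissible.

Let $\varphi$ be the density of $\mu$ and $a^2$ the variance of the Gaussian law in each coordinate. Splitting the convolution over the two sides of $\partial E_b$ gives
\begin{align}\label{eq:planes}
q_b(x)\doteq\frac{m(x^b)-m(x)}{x\cdot e-b}
=\int_{E_b}\varphi(x-y)\,\frac{1-e^{-2(x\cdot e-b)(y\cdot e-b)/a^2}}{x\cdot e-b}\,\big(l(y^b)-l(y)\big)\,dy.
\end{align}
The function $q_b(x)$ extends continuously to all $(b,x)$, and the extended kernel is positive. If $l$ is not symmetric in $\partial E_{b_0}$, then $q_{b_0}>0$ on $\overline D$. By compactness, $q_b>0$ on $\overline D$ for all $b$ near $b_0$. For these $b$, a point $x\in D\cap E_b$ has $m(x^b)>t$, so $b$ is admissible. This contradicts the choice of $b_0$.

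Thus $l$ is symmetric in $\partial E_{b_0}$. If the centroid of $D$ is placed at the origin, then $b_0=0$ for every $e$, so $m$ is radial. Since every $b>0$ is admissible, \eqref{eq:planes} shows that $m$ is nonincreasing in $|x|$. Hence $D$ is a ball.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}
\begin{proof}
Integration shows that $\mu'\ne0$. All four Fourier transforms are then nonzero near the origin, and there $\hat l'/\hat l=\hat\mu/\hat\mu'$ is rotation invariant. By analytic continuation,
\[
\Lap l'(\zeta)\,\Lap l(O\zeta)=\Lap l'(O\zeta)\,\Lap l(\zeta)
\]
for all $\zeta\in\C^n$ and all orthogonal $O$. Since $\Lap l$ and $\Lap l'$ are positive on $\R^n$, the function $\rho(\tau)=\Lap l'(\tau e_1)/\Lap l(\tau e_1)$ has the required properties.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distance}}
\begin{proof}
For bounded $h\ne0$ of compact support, put $e_h(x)=-\limsup_{\tau\to\infty}\tau^{-1}\log|G_\tau*h(x)|$. We first show that
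\begin{align}\label{eq:inf}
\inf_Ue_h=\inf_Ud_h
\end{align}
for every nonempty open set $U$ disjoint from $\supp h$.

By~\eqref{eq:G}, $e_h\ge d_h$. Conversely, suppose that $e_h\ge r>0$ on $U$, and fix $x\in U$. With $M(s)=\int_{|\theta|=1}h(x+s\theta)\,d\theta$, formula~\eqref{eq:G} gives
\[
G_\tau*h(x)=c_n\tau^{n-2}\int_0^\infty e^{-\tau t}\psi(t)\,dt,\qquad
\psi(t)=\int_0^t(t^2-s^2)^{\frac{n-3}2}M(s)\,s\,ds.
\]
By (F4), $\psi=0$ a.e.\ on $(0,r)$. In the variables $s^2$ and $t^2$, the function $\psi$ is a fractional integral of $M$ of order $(n-1)/2$. Abel inversion gives $M=0$ a.e.\ on $(0,r)$. Therefore
\begin{align}\label{eq:means}
\int h(y)\,\phi(|y-x|^2)\,dy=0
\end{align}
for all $x\in U$ and all smooth $\phi$ that vanish on $[r^2,\infty)$.

We now use the differentiation argument from the proof of the support theorem in~\cite{helgason}. Differentiating in $x_i$ gives $\int h(y)(y_i-x_i)\phi'(|y-x|^2)\,dy=0$. Every permitted $\phi$ is the derivative of another, so~\eqref{eq:means} also holds for $y_ih(y)$. By induction it holds for $h$ times any polynomial. Hence $h=0$ on $B(x,r)$, that is, $d_h\ge r$ on $U$. This proves~\eqref{eq:inf}.

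If $F\ge0$, then~\eqref{eq:G} shows that $\tau^{-1}\log G_\tau*F(x)$ converges to $-d_F(x)$ on $W$. Under either assumption of the lemma, \eqref{eq:potential} therefore gives $e_H=e_F+\delta$ on $W$. Applying~\eqref{eq:inf} to shrinking balls shows that $\delta$ is finite and that~\eqref{eq:distance} holds on $W$. It extends to $\overline W$ by continuity.

Finally, $\min(d_F,d_H)=0$ on $\partial W$. If $\delta\ge0$, this gives $\partial W\subset\supp F$, so $W$ is a component of the complement of $\supp F$.
\end{proof}

\subsection{Curvature and the asymptotics of $\rho$}
\begin{lemma}\label{lem:curvature}
Let $(F,H)$ be a pair of step functions that satisfies the assumptions of Lemma~\ref{lem:distance} with $\delta>0$. Let $V\subset\partial W$ be a $C^2$ hypersurface such that, locally, $W$ fills one side of $V$ and $F$ is the constant $1$ or $-1$ on the other. Let $\nu$ be the unit normal pointing into $W$, let $\kappa_i$ be the principal curvatures, and put $J=\prod_{i=1}^{n-1}(1-\delta\kappa_i)$. Then the following hold at every $x\in V$.
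\begin{enumerate}[(a)]
\item All the factors $1-\delta\kappa_i$ are nonnegative, and $\limsup_{\tau\to\infty}e^{\delta\tau}|\rho(\tau)|\le\lVert H\rVert_\infty J(x)^{1/2}$.
\item If $J(x)>0$, then $\gamma\doteq\lim_{\tau\to\infty}e^{\delta\tau}|\rho(\tau)|$ exists and $\gamma J(x)^{-1/2}$ is a positive integer.
\item If near $x$ the hypersurface $V$ is part of a sphere of radius $r>\delta$ with outward normal $\nu$, then
\begin{align}\label{eq:second}
e^{\delta\tau}|\rho(\tau)|=\gamma\Big(1-\frac{(n^2-1)\,\delta}{8r(r-\delta)\,\tau}+O(\tau^{-2})\Big).
\end{align}
In particular, $r$ is determined by $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $V$ has a tangent plane at $x$, we have $\tau^2G_\tau*F(x)\to\pm1/2$. Hence~\eqref{eq:potential} gives
\begin{align}\label{eq:rhoH}
|\rho(\tau)|=(1+o(1))\,2\tau^2|G_\tau*H(x)|.
\end{align}
By~\eqref{eq:distance}, $d_H\ge\delta$ on $\overline W$ and $d_H(x)=\delta$. If $y\in\supp H$ is nearest to $x$, then $B(y,\delta)$ misses $\overline W$ and touches $V$ at $x$. It follows that $y=x-\delta\nu(x)$ and that $\kappa_i(x)\le1/\delta$. Since the nearest point is unique, the part of $H$ outside any fixed neighborhood of $y$ contributes $O(e^{-(\delta+c)\tau})$ to $G_\tau*H(x)$, for some $c>0$.

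\paragraph{Part 1, a local integral.}
Let $\tilde V$ be a $C^2$ hypersurface through $x$, with unit normal $\tilde\nu$ satisfying $\tilde\nu(x)=\nu(x)$ and with principal curvatures $\tilde\kappa_i<1/\delta$ at $x$. The map $(x',t)\mapsto x'-t\tilde\nu(x')$ is a diffeomorphism from a small neighborhood of $(x,\delta)$ in $\tilde V\times\R$ onto a neighborhood of $y$. Let $P$ be the image of the part where $t\ge\delta$.

The parallel hypersurface $t=\delta$ is $C^1$ with a $C^1$ normal, so it is $C^2$. Its curvatures at $y$ are $\tilde\kappa_i/(1-\delta\tilde\kappa_i)$. Describe a point of $P$ by its coordinates $w\in\R^{n-1}$ along the principal directions at $y$, and by its depth $s\ge0$ below this hypersurface in the direction $-\nu(x)$. Its distance to $x$ is
\[
\delta+s+\sum_i\frac{w_i^2}{2\delta(1-\delta\tilde\kappa_i)}+o(|w|^2)\qquad\text{as }(w,s)\to0.
\]
If the neighborhood is small enough, Laplace's method and~\eqref{eq:G} yield
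\begin{align}\label{eq:laplace}
2\tau^2e^{\delta\tau}\,G_\tau*I_P(x)\longrightarrow\prod_i(1-\delta\tilde\kappa_i)^{1/2}.
\end{align}

\paragraph{Part 2, the upper bound.}
Given $\epsilon>0$, choose $\tilde V$ with the principal directions of $V$ and with $\tilde\kappa_i=\kappa_i(x)-\epsilon$. Near $x$ it lies in $\overline W$, so $H$ vanishes where $t<\delta$. Thus $|H|\le\lVert H\rVert_\infty I_P$ near $y$. Combine~\eqref{eq:rhoH} with~\eqref{eq:laplace} and let $\epsilon\to0$ to obtain (a).

\paragraph{Part 3, the limit.}
Let $J(x)>0$ and take $\tilde V=V$. The parallel hypersurface $Y$ is contained in $\supp H$, because its points are the nearest points of $\supp H$ to the points of $V$ near $x$. Also, $H$ vanishes on the side $t<\delta$. By (P3), there are points $x'\in V$ arbitrarily close to $x$ such that, near $x'-\delta\nu(x')$, the function $H$ equals a constant integer $v$ on the other side. Since $Y\subset\supp H$, we have $v\ne0$. Applying~\eqref{eq:rhoH} and~\eqref{eq:laplace} at $x'$ shows that $\gamma$ exists and equals $|v|J(x')^{1/2}$. Letting $x'\to x$ proves (b).

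\paragraph{Part 4, the second term.}
Let $p$ be the center of the sphere and choose $x'$ as in Part 3. Then $F=\pm I_{B(p,r)}$ near $x'$, and $H=vI_{B(p,r-\delta)}$ on $B(x',\delta+c)$ for some $c>0$. For $s\le r$, the mean value property of solutions to $\Delta u=\tau^2u$ gives $G_\tau*I_{B(p,s)}(x')=b_s(\tau)G_\tau(x'-p)$, where
\[
b_s(\tau)=\int_{B(0,s)}e^{\tau y_1}dy=\frac{(2\pi s)^{\frac{n-1}2}e^{s\tau}}{\tau^{\frac{n+1}2}}\Big(1-\frac{n^2-1}{8s\tau}+O(\tau^{-2})\Big).
\]
This is the standard expansion of the modified Bessel function of order $n/2$. By~\eqref{eq:potential}, $|\rho(\tau)|$ equals $|v|\,b_{r-\delta}(\tau)/b_r(\tau)$ up to an exponentially small relative error, which gives~\eqref{eq:second}. The last claim holds because $\delta$ is determined by $\rho$ and $r(r-\delta)$ is strictly increasing for $r>\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:identifiable}}
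\begin{proof}[Proof of Theorem~\ref{thm:main}]
If~\eqref{eq:classification} holds, let $\mu$ and $\mu'$ have the densities $cI_{A'}$ and $cI_A$ for a small $c>0$. Then $l*\mu=l'*\mu'$. The converse is proved in five parts.

\paragraph{Part 1, a pair with $\delta>0$.}
Let $W$ be the exterior of $K\cup K'$. By Lemmas~\ref{lem:pair} and~\ref{lem:distance}, $(l,l')$ is a $\rho_0$-pair and $d_{l'}=d_l+\delta_0$ on $\overline W$. The claim is symmetric in $l$ and $l'$, so we may assume that $\delta_0\ge0$. Then $W$ is the exterior of $K$. Put $f=l$.

If $\delta_0>0$, put $g=l'$ and $\rho=\rho_0$.

If $\delta_0=0$, then $W$ is also the exterior of $K'$. The set $\partial W$ has positive $(n-1)$-dimensional measure, because its projection to a hyperplane contains that of $K$. It therefore contains a point $x$ that is a Lipschitz point of both $K$ and $K'$. Near $x$, both sets coincide with the complement of $W$. Put $g=l-l'\neq0$ and $\rho=1-\rho_0$. Then $(f,g)$ is a $\rho$-pair with the same exterior $W$, and $d_g(x)>0=d_f(x)$.

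In either case, $(f,g)$ is a $\rho$-pair of step functions that satisfies Lemma~\ref{lem:distance} with $\delta>0$.

\paragraph{Part 2, smoothness.}
The even function $\rho(\tau)=\Lap g(\tau e_1)/\Lap f(\tau e_1)$ decays exponentially on the real line and is not identically zero. By (F4), it is not entire. Fix a pole $\tau_0$ and put $z=\tau_0^2\ne0$. By (P1) and (P2), $K$ is a Lipschitz set and $\partial W$ is $C^2$. The boundary of $K$ has finitely many components. Since each local side of a Lipschitz graph is connected, $\partial W$ is a union of some of them.

\paragraph{Part 3, the outer boundary.}
Apply Lemma~\ref{lem:curvature} to $(f,g)$ with $V=\partial W$. The support of the nonzero step function $g$ contains a ball. All points of this ball are at distance at least $\delta$ from $\overline W$, so its center is at distance greater than $\delta$. At a point of $\partial W$ nearest to the center, all curvatures are therefore less than $1/\delta$. By Lemma~\ref{lem:curvature}(b),
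\begin{align}\label{eq:gamma}
e^{\delta\tau}|\rho(\tau)|\longrightarrow\gamma>0.
\end{align}
Consequently, Lemma~\ref{lem:distance} applies to every nonzero $\rho$-pair, with the same $\delta$. Moreover, by Lemma~\ref{lem:curvature}(a), all the factors $1-\delta\kappa_i$ are strictly positive whenever that lemma applies to a $\rho$-pair.

In particular, the continuous function $\gamma J^{-1/2}$ takes integer values on $\partial W$, so $J$ is constant on each component. By (F3), each component is a sphere of radius greater than $\delta$. By Lemma~\ref{lem:curvature}(c), all these spheres have the same radius $R$. Disjoint spheres of equal radius bound disjoint closed balls. Thus $W$ is the complement of the union of disjoint closed balls $\overline B(x_j,R)$, $j=1,\dots,k$, and these balls contain $K\cup K'$.

Let $f_j,g_j$ be the restrictions of $f,g$ to the $j$th ball, translated by $-x_j$. They are step functions, and we claim that $(f_j,g_j)$ is a $\rho$-pair. By~\eqref{eq:potential}, $G_\tau*(g-\rho(\tau)f)$ vanishes on $W$. Its restriction to the $j$th ball, translated by $-x_j$, is thus a compactly supported solution of $(\tau^2-\Delta)u=g_j-\rho(\tau)f_j$. Testing against $e^{\eta\cdot x}$ with $|\eta|=\tau$ gives~\eqref{eq:pair}.

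\paragraph{Part 4, each piece is rotation invariant.}
Fix $j$. Let $\Sigma$ be the union of those boundary components of $\supp f_j$ that are not spheres centered at the origin, and suppose that $\Sigma\ne\emptyset$. Let $W_1$ be the exterior of $\Sigma$, and let $\Gamma$ be a component of $\Sigma$ that meets $\partial W_1$. Since local sides are connected, $\Gamma\cap\partial W_1$ is open and closed in $\Gamma$. Hence, at every point of $\Gamma$, a local side is contained in $W_1$. Note that $\Gamma\subset B(0,R)$.

\emph{First we show that $\Gamma$ is $C^2$.} By (P1) and (F1), there is a compactly supported $u$ with $(\Delta-z)u=f_j$. For a skew-symmetric matrix $M$, the operator $T_M=(Mx)\cdot\nabla$ commutes with $\Delta$. Off $\Sigma$, the function $f_j$ is locally a function of $|x|$, so $(\Delta-z)T_Mu=0$ there. By analyticity, $T_Mu=0$ on $W_1$ for every $M$.

Let $x\in\Gamma$ and let $U\subset W_1$ be a local side of $\Gamma$ at $x$, small enough that $f_j$ equals a constant $c$ on $U$. On a small ball in $U\setminus\{0\}$, the function $u$ depends only on $|x|$ and solves a linear ordinary differential equation in that variable. It therefore agrees there with a radial solution $u_0$ of $(\Delta-z)u_0=c$ on $\R^n\setminus\{0\}$. By analyticity, $u=u_0$ on the connected set $U\setminus\{0\}$. A radial solution either extends smoothly to the origin or tends to infinity in modulus there. If $x=0$, the second case is excluded because $u$ is bounded. So $u_0$ is a smooth solution near $x$ in all cases. Now $u-u_0$ vanishes on $U$, and $(\Delta-z)(u-u_0)=f_j-c$ is plus or minus the indicator of the other side. By (F2), $\Gamma$ is $C^2$ near $x$.

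\emph{Next we show that $\Gamma$ is a sphere of radius $R$.} Let $\nu$ be its outward normal, which points into $W_1$, and define $J$ on $\Gamma$ as in Lemma~\ref{lem:curvature}. Let $E$ be the set of $x\in\Gamma$ with $Mx\cdot\nu(x)>0$ for some skew-symmetric $M$. Off $E$, the tangential gradient of $|x|^2$ vanishes. Since $\Gamma$ is not a centered sphere, $E\ne\emptyset$.

Fix $x\in E$ and a corresponding $M$. For small $t>0$, consider the $\rho$-pair of step functions
\[
F=f_j-f_j\circ e^{tM},\qquad H=g_j-g_j\circ e^{tM}.
\]
The function $F$ vanishes near every point $y$ whose arc $\{e^{sM}y:0\le s\le t\}$ misses $\Sigma$. By transversality, there is a fixed neighborhood of $x$ such that, for all small $t$, this holds at each of its points on the outer side of $\Gamma$. Join one of these points to the complement of $\overline B(0,R)$ by a path in $W_1$. By compactness, for small $t$ the arcs starting on the path miss $\Sigma$ as well. Hence the outer side of $\Gamma$ near $x$ lies in the exterior of $\supp F$. For $y$ on the inner side and close enough to $x$, the arc crosses $\Gamma$ exactly once and meets no other boundary component. So $F$ is the constant $1$ or $-1$ there.

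Lemma~\ref{lem:curvature} thus applies to a neighborhood of $x$ in $\Gamma$. With~\eqref{eq:gamma}, it shows that on $E$ all the factors $1-\delta\kappa_i$ are positive and $J\in\{\gamma^2/v^2:v=1,2,\dots\}$. So $J$ takes only countably many values on $\overline E$. Off $\overline E$, the hypersurface $\Gamma$ is locally part of a centered sphere, and $J$ is locally constant. The continuous function $J$ therefore has countable range on the connected set $\Gamma$, and so it is a positive constant. No factor vanishes, so by connectedness all factors are positive throughout $\Gamma$.

By (F3), $\Gamma$ is a sphere of radius greater than $\delta$. By Lemma~\ref{lem:curvature}(c) at a point of $E$, its radius is $R$. This contradicts $\Gamma\subset B(0,R)$. Hence $\Sigma=\emptyset$ and $f_j$ is rotation invariant.

\paragraph{Part 5, all pieces are equal.}
Suppose that $f_i\ne f_j$, and consider the $\rho$-pair $(f_i-f_j,\,g_i-g_j)$. Its first entry is radial, takes values in $\{-1,0,1\}$ and jumps at finitely many radii. It vanishes near the radius $R$, since $f_i$ and $f_j$ both equal one just inside that radius. The outer boundary of its support is thus a sphere of radius $r<R$ to which Lemma~\ref{lem:curvature} applies. As noted after~\eqref{eq:gamma}, $r>\delta$. Lemma~\ref{lem:curvature}(c) then gives $r=R$, a contradiction.

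So all the $f_j$ are equal and rotation invariant. By~\eqref{eq:pair}, the same holds for the $g_j$. Since $l=f$ and $l'$ is either $g$ or $f-g$, we obtain~\eqref{eq:classification} with rotation invariant sets $A,A'\subset\overline B(0,R)$. Such unions are not voxel masks, so $K$ and $K'$ are Lipschitz sets, and hence so are $A$ and $A'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:identifiable}]
Integration shows that $\mu'\neq0$. In case (a), Theorem~\ref{thm:main} gives $l=l'$. In case (b), suppose that $l\ne l'$. Then~\eqref{eq:classification} holds, and $A,A'$ are balls because there are no cavities. Integration gives $\lVert l\rVert_1=\lVert l'\rVert_1$, so $A=A'$, a contradiction. In both cases $\hat l\hat\mu=\hat l\hat\mu'$. Since $\hat l$ is nonzero on a dense set, $\mu=\mu'$.

For the converse, let $l$ be exceptional. Form $A'$ from $A$ by increasing the outer radius slightly and removing a thin concentric open shell from the interior, so that the volume is unchanged and the translates remain disjoint. Take $\mu$ uniform on $A'$ and $\mu'$ uniform on $A$.
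\end{proof}

\subsection{Proof of Theorem~\ref{thm:elliptical}}
\begin{proof}
Regularity is preserved by invertible linear maps. If one such map makes both $\mu$ and $\mu'$ rotation invariant, Corollary~\ref{cor:identifiable}(a) gives the claim. Suppose that there is no such map. Then neither measure is concentrated at the origin, and $\hat\mu$ and $\hat\mu'$ are functions of positive definite quadratic forms $q$ and $q'$ that are not proportional. Choose real vectors $e,e'\neq0$ with $q'(e')=q'(e)$ and $q(e')=\beta^2q(e)$, where $0<\beta<1$. We show that both alternatives in the hypothesis fail.

\paragraph{Part 1, the noise is bounded.}
We have $\hat\mu'(te')=\hat\mu'(te)$ and $\hat\mu(te')=\hat\mu(\beta te)$. Evaluate $\hat l\hat\mu=\hat l'\hat\mu'$ at $te$ and at $te'$, and eliminate $\hat\mu'$. This gives
\[
\hat l(te)\,\hat l'(te')\,\hat\mu(te)=\hat l(te')\,\hat l'(te)\,\hat\mu(\beta te),\quad t\in\R.
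\]
Divide by the value at $t=0$. The identity then says that $S+U$ and $\beta S+U'$ have the same law, where $S$ has the law of $e\cdot x$ under the normalized measure $\mu$, and $|U|,|U'|\le c$ for some constant $c$. Hence
\[
\mathbb{P}(|S|>\beta t+2c)\le\mathbb{P}(|S+U|>\beta t+c)=\mathbb{P}(|\beta S+U'|>\beta t+c)\le\mathbb{P}(|S|>t).
\]
The iterates of $t\mapsto\beta t+2c$ converge to $t_0=2c/(1-\beta)$. So $\mathbb{P}(|S|>t_0+1)\le\mathbb{P}(|S|>t)$ for all $t$, and $S$ is bounded. Since $\mu$ is elliptical, it has bounded support. Then $l'*\mu'$ has bounded support, and by positivity so does $\mu'$.

\paragraph{Part 2, the outer boundary is smooth.}
The Laplace transforms of $\mu$ and $\mu'$ can now be written as $\phi(q(\zeta))$ and $\chi(q'(\zeta))$, where $\phi$ and $\chi$ are nonconstant entire functions of order at most $1/2$. By (F4), $\chi$ has a zero $z$, and $z\ne0$ since $\chi(0)>0$. On the connected complex manifold $\Lambda=\{q'=z\}$ we have $\Lap l\cdot\phi(q)=0$. The function $q$ is not constant on $\Lambda$, so it has open image, and $\phi(q)$ does not vanish identically on $\Lambda$. Hence $\Lap l=0$ on $\Lambda$. After a linear change of coordinates, (P2) shows that the outer boundary of $l$ is $C^2$.
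\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}
\begin{proof}
Since $L$ is binary with mean $m$, and $\lVert m\rVert_1\le\lVert l\rVert_1$,
\[
\mathbb{E}[\mathrm{Q}_L(s,\sigma)]=\lVert s*\sigma-m\rVert_2^2+\int m(1-m)<\infty.
\]
The first term vanishes at $(l,\mu)$, and by Corollary~\ref{cor:identifiable}(a) it vanishes nowhere else. This proves (a).

For (b), give $\Noise$ the vague topology, in which it is compact. For $\phi\in L^2$,
\[
\langle s*\sigma,\phi\rangle=\int\langle s(\cdot-y),\phi\rangle\,\sigma(dy).
\]
The integrand is continuous and vanishes at infinity. It depends continuously on $s\in\mathcal K$ in the supremum norm, because $\lVert s-s'\rVert_2^2=\lVert s-s'\rVert_1$. Thus $(s,\sigma)\mapsto s*\sigma$ is continuous from $\mathcal K\times\Noise$ to $L^2$ with the weak topology. The norm is weakly lower semicontinuous, so the empirical loss attains its minimum.

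The quadruples $(s,\sigma,l,\mu)\in(\mathcal K\times\Noise)^2$ with $\lVert s-l\rVert_1\ge\epsilon$ and $\mu(\{|x|\le r\})\ge p$ form a compact set. If it is empty, there is nothing to prove. Otherwise $\lVert s*\sigma-l*\mu\rVert_2$ attains a minimum $\theta$ on it, and $\theta>0$ by Corollary~\ref{cor:identifiable}(a).

Let $m_N=N^{-1}\sum_iL_i$. A minimizer $(s,\sigma)$ of the empirical loss also minimizes $\lVert s*\sigma-m_N\rVert_2$. Comparing it with $(l,\mu)$ gives $\lVert s*\sigma-m\rVert_2\le2\lVert m_N-m\rVert_2$. So a minimizer with $\lVert s-l\rVert_1\ge\epsilon$ can exist only if $\lVert m_N-m\rVert_2\ge\theta/2$. Since
\[
\mathbb{E}\lVert m_N-m\rVert_2^2=\frac1N\int m(1-m)\le\frac{\lVert l\rVert_1}{N},
\]
Markov's inequality gives the claim with $C=4\theta^{-2}\max_{s\in\mathcal K}\lVert s\rVert_1$.
\end{proof}

\end{document}
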